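# A sharp limit on the dependence that can be certified without joint measurement, for a fixed number of subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Markov Link Method of Loper et al. relates two tools that are never applied to the same specimen. It assumes that the conditional law of the second reading given the first is the same in $L$ subpopulations. We determine how much dependence between the tools any method can establish from such data. Fix $L\ge2$, and measure $n$ specimens per subpopulation with the first tool and $m$ with the second. Consider a 95% lower confidence bound for the mutual information that is valid for all finitely supported distributions satisfying the assumption. Whichever of these distributions is true, with probability at least 0.9 the bound is at most

$$\min\Big\{\tfrac{L-1}{4}\log m,\ \ \tfrac{L-1}{4}\log n,\ \ \tfrac{2(L-1)}{L+3}\log n\Big\}+O_L(1).$$

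For every $n$ and $m$, an explicit example and a valid confidence bound tuned to it attain this ceiling. We also show that a more detailed first tool can make matters worse. Suppose it has $K\le n^2/\log^8(2n)$ types, each of probability at most $3/K$ in every subpopulation. Then the third term can be replaced by $\min\{\log K,\frac{L-1}{4}\log(n^2/K)\}$, and this too is sharp.

---

Suppose two tools each destroy the specimen they measure. Loper, Penn, Bakken, Blei and Paninski [1] proposed to calibrate such tools by applying them to separate specimens from the same subpopulations. Their Markov Link Method returns a polytope of calibrations. Under regularity conditions, its distance from the true calibration tends to zero as the samples grow.

In their application, the polytope contains a calibration under which the tools agree closely. They point out that this shows only that close agreement is possible. To establish agreement, one must exclude every calibration under which the tools share little information. They also suggest that coarse labels might yield a fine correspondence between images and text. Both points raise the same question: how fine a correspondence can finite data of this kind establish?

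We answer this question for each fixed number of subpopulations. Every true model is statistically indistinguishable from a mixture of models that obey the same assumption but transmit only a limited amount of information. We find that amount up to an additive constant. The limit holds for every choice of subpopulations and every true calibration, including cases where the calibration is uniquely identified.

## 1 Relation to prior work

The model and its consistency theory come from [1] and the later version [2]. A calibration exists exactly when one tool dominates the other in Blackwell's order [3]. Bounds under related exclusion restrictions go back to Cross and Manski [4]. We know of no published finite-sample ceiling on the dependence that can be certified in this model. Two lines of work come closest.

McAllester and Stratos [5] show that a distribution-free lower confidence bound on mutual information, computed from $N$ *joint* samples, is at most $2\log N+5$ with high probability. Robertson and Koyejo [6] extend this to other divergences. We take the form of our question from [5]. For unpaired data the coefficient is strictly below 2 for every $L$, and it approaches 2 as $L$ grows.

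Kartowsky and Tal [7] show that the outputs of a channel with $L$ inputs can be merged into $R$ classes at an information loss of $O(R^{-2/(L-1)})$. Tal [8] shows that this order is optimal. The loss equals the average Kullback–Leibler error made by forgetting an output and resampling it within its class. In our problem this would give a ceiling of $\frac{L-1}{2}\log m+O_L(1)$. We halve the coefficient by showing that a *mixture* of partitions achieves squared Hellinger error $O(R^{-4/(L-1)})$.

Several ingredients are borrowed.

- Cutting along the sum of a primal and a dual variable adapts Minty's parametrization [9] and the polytope approximations of Dudley [10] and Bronshtein and Ivanov [11].
- Splitting a point among the vertices of a simplex is the device of dual quantization (see [12]).
- Hiding a perturbation behind random signs follows Ingster [13] and Paninski [14].
- Our confidence bound combines a standard $\ell_2$ test (cf. [15]) with the comparison of forecasters by Brier score [16].

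## 2 Certificates under the Markov link assumption

Fix $L\ge2$ and put $d=L-1$. Logarithms are natural. The letter $C$ denotes constants depending only on $L$, as do the constants in $O(\cdot)$.

A specimen has a subpopulation $\ell\in\{1,\dots,L\}$, a tool I reading $X$ and a tool II reading $Y$. Readings, also called types, are labelled by positive integers. An *instance* is a pair of finite stochastic matrices $(p,q)$, where $p$ has no zero column. It specifies

$$\mathbb P(X=x,Y=y\mid \ell)=p(x|\ell)\,q(y|x).$$

This factorization is the Markov link assumption, and $q$ is the calibration. The data are $n$ draws from each row of $p$ and $m$ draws from each row of $pq$, all independent.

Let $I(p,q)$ be the mutual information of $X$ and $Y$ when $\ell$ is uniform.

**Definition 1.** A *certificate* is a statistic $\hat I$, possibly randomized, such that $\mathbb P_{p,q}(\hat I\le I(p,q))\ge0.95$ for every instance.

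We also use the *resolution* of a calibration,

$$\operatorname{res}(q)=\sum_y\max_x q(y|x).$$

Its logarithm is the maximal leakage of [17]. A perfect calibration on $K$ types has resolution $K$. Directly from the definition, resolution is convex, is at least the trace, is at most the number of distinct rows, and satisfies $\operatorname{res}(rq)\le\operatorname{res}(r)$ for stochastic $r,q$. Moreover,

$$I(p,q)\le\log\operatorname{res}(q).\tag{1}$$

Indeed $I\le\mathbb E\log[q(Y|X)/\nu(Y)]$ for every distribution $\nu$, and we may take $\nu(y)\propto\max_xq(y|x)$.

Finally, call an instance *$K$-flat* if tool I has $K$ types and $p(x|\ell)\le3/K$ for all $x,\ell$.

The remaining sections do the following:

- Section 3 states the ceiling and illustrates it.
- Section 4 describes a certificate that reaches it.
- Appendices A and B contain the proofs.

## 3 The sample size problem

Define

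$$\Phi=\min\{m^{d/4},\ n^{d/4},\ n^{2d/(d+4)}\},\qquad \Phi_K=\min\{m^{d/4},\ n^{d/4},\ K,\ (n^2/K)^{d/4}\}.$$

**Theorem 1 (the ceiling).** *For all $n,m\ge1$, every certificate and every instance,*

$$\mathbb P(\hat I\le\log\Phi+C)\ge0.9 .$$

*At a $K$-flat instance, $\Phi$ may be replaced by*

$$\min\{m^{d/4},\ n^{d/4},\ K,\ (n^2/K)^{d/4}+\log^L(2n)\},$$

*which is $O(\Phi_K)$ when $K\le n^2/\log^8(2n)$. Both conclusions also hold if $\hat I$ is only required to be a 95% lower confidence bound for $\log\operatorname{res}(q)$.*

**Theorem 2 (sharpness).** *For all $K,n,m\ge1$ there are a certificate and a $K$-flat instance with identity calibration at which*

$$\mathbb P(\hat I\ge\log\Phi_K-C)\ge0.9 .$$

*For $K=\lfloor\Phi\rfloor$ we have $\Phi_K=K\ge\Phi/2$, so the general ceiling is attained.*

The three terms of $\Phi$ come from three ways to imitate an instance.

1. Keep $p$ exactly, and blur the calibration by a mixture of partitions. The tool II distributions change too little to detect.
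2. Keep $pq$ exactly, and slightly sharpen $p$ so that blurring undoes the sharpening. A fixed point argument supplies the sharpening.
3. Keep $pq$ exactly, and perturb $p$ by larger amounts with random signs. The signs hide the perturbation when individual types are rare.

The reason that much can be certified at all is the following identity. Let $e_\ell$ be the $\ell$th basis vector and let $\omega(x)=\mathbb E[e_\ell\mid X=x]$. The Markov link assumption gives $\mathbb E[e_\ell\mid X,Y]=\omega(X)$. Hence, for any vector-valued function $\zeta$ of the labels,

$$\mathbb E|e_\ell-\zeta(Y)|^2-\mathbb E|e_\ell-\zeta(X)|^2=\mathbb E|\omega(X)-\zeta(Y)|^2-\mathbb E|\omega(X)-\zeta(X)|^2,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. The left side can be estimated from unpaired data. The right side constrains the joint law of $X$ and $Y$.

**Example 1.** Let $L=2$ and let $q$ be the identity on $\{1,\dots,K\}$. Put

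$$p(x|1)=(2x-1)/K^2,\qquad p(x|2)=(2K-2x+1)/K^2.$$

If $pq'=p$, then (2) with $\zeta=\omega$ gives $\omega(X)=\omega(Y)$ almost surely under $(p,q')$. Since $\omega$ is injective, $q'$ is the identity. The identified set is thus a single point, and the true information is $\log K$.

Nevertheless, any confidence set with 95% coverage at every instance contains, with probability at least 0.9, a calibration of trace $O(\min(n,m)^{1/4})$. Each additional certified bit requires about sixteen times as many specimens.

**Example 2.** When $n=m=N$, the ceiling is $\gamma_L\log N+O(1)$.

| $L$ | 2 | 3 | 4 | 5 | 6 | 10 | 21 |
|---|---|---|---|---|---|---|---|
| $\gamma_L$ | 1/4 | 1/2 | 3/4 | 1 | 10/9 | 18/13 | 5/3 |

Up to five subpopulations, the two sample sizes enter symmetrically. From six onward, tool I is the bottleneck. In that range $\gamma_L>1$, so the certified resolution can far exceed the number of specimens.

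**Example 3.** Several applications in [1] justify the Markov link assumption by making tool I very detailed. This has a cost. Take $L=3$, $n=m=N$ and $K=\lfloor N^a\rfloor$, with $0<a<2$ fixed and $N$ large. The most that can be certified at a $K$-flat instance is

$$\min\{a,\ 1/2,\ 1-a/2\}\log N+O(1).$$

This rises until $a=1/2$, stays level until $a=1$, and then falls. At $K=N^2$ it is $O(\log\log N)$, even if the calibration is perfect. Merging types afterwards does not help, because Theorem 1 covers certificates that do so. The difficulty is that merged readings need not satisfy the assumption.

## 4 A certificate that reaches the ceiling

If $\Phi_K<2^d$, the constant certificate 0 and the uniform table $p$ prove Theorem 2. Otherwise put $k=\lfloor\Phi_K^{1/d}\rfloor\ge2$, so that

$$k^d\le K,\qquad k^4\le\min(n,m),\qquad k^2\sqrt K\le n.\tag{3}$$

The construction has three components.

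**Reference table.** Choose $g:\mathbb N\to\{1,\dots,k\}^d$ so that each grid point is the image of $\lfloor K/k^d\rfloor$ or $\lceil K/k^d\rceil$ of the labels $1,\dots,K$. Its other values are arbitrary. Set

$$\zeta_\ell(x)=\frac1L+\frac{g_\ell(x)-(k+1)/2}{L^2k}\quad(\ell\le d),\qquad \zeta_L(x)=1-\sum_{\ell\le d}\zeta_\ell(x).$$

All entries lie in $[\frac1{2L},\frac3{2L}]$. For $x\le K$ put

$$\nu_x=\frac1{k^d\,\#\{x'\le K:g(x')=g(x)\}}\in\Big[\frac1{2K},\frac2K\Big],\qquad p^\circ(x|\ell)=L\nu_x\zeta_\ell(x).$$

Each $\zeta_\ell$ averages to $1/L$ over the grid, so $p^\circ$ is stochastic. The instance in Theorem 2 is $p^\circ$ with the identity calibration. It is $K$-flat.

**Checks.** Let $A$ be a large constant depending only on $L$, and put

$$b=2/\sqrt K,\qquad t=Ab/n,\qquad s=A/\sqrt{\min(n,m)}.$$

From the tool I readings $X_1,\dots,X_n$ in subpopulation $\ell$, compute

$$U_\ell=\binom n2^{-1}\sum_{i<j}\langle e_{X_i}-p^\circ_\ell,\ e_{X_j}-p^\circ_\ell\rangle,$$

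where $p^\circ_\ell$ is the $\ell$th row, padded with zeros. Let $T$ be the average of $|e_\ell-\zeta(Y)|^2$ over all tool II specimens, minus the average of $|e_\ell-\zeta(X)|^2$ over all tool I specimens. Check that

1. every tool I reading is at most $K$;
2. $U_\ell\le t/2$ for every $\ell$;
3. $T\le s$.

**Report.** If all checks pass, report $d\log k-C_0$, where $C_0$ is the constant found in Appendix B. Otherwise report 0.

The certificate is valid whether or not the reference table is correct. The table affects only its power.

## 5 Conclusions

For fixed $L$, we have determined the certifiable mutual information up to an additive constant, for every pair of sample sizes. By (1), the same answer holds for any measure of dependence lying between mutual information and maximal leakage. No refinement of the Markov Link Method can pass this ceiling while keeping its coverage at every instance.

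The results have three limitations. The constants depend on $L$, so we say nothing about a growing number of subpopulations. The attaining certificate is built around a reference table, and we have not determined what is attainable when that table must be learned. Finally, for flat instances with $K>n^2/\log^8(2n)$, our two bounds may differ by order $\log\log n$.

## A Proof of the ceiling

We first fix notation and give the theorem in a more explicit form.

- Put $\epsilon=0.01$.
- A *table* is a nonnegative matrix $v$ with $L$ rows, row sums at most 1 and no zero column.
- The *weight* of type $x$ is $\pi_x=\max_\ell v_{\ell x}$, so $\sum_x\pi_x\le L$. Fix an index $\ell(x)$ attaining the maximum. Let $S(\theta)=\#\{x:\pi_x>\theta\}$.
- The *ratios* are $z_\ell(x)=v_{\ell x}/\pi_x$. A table is *$\tau$-trimmed* if all ratios lie in $\{0\}\cup[\tau,1]$. Setting ratios below $\tau\le1$ to zero preserves the weights and removes total mass at most $L^2\tau$.
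- Let $H(v,v')^2=\sum_{\ell,x}(\sqrt{v_{\ell x}}-\sqrt{v'_{\ell x}})^2$. For two stochastic matrices, the laws of $N$ draws per row differ by at most $\sqrt N\,H$ in total variation.
- Given a stochastic $p$ and $0\le v\le p$, we *set aside* $p-v$ as follows. Let $\Delta_\ell$ be the $\ell$th row sum of $p-v$. Whenever $\Delta_\ell>0$, append to $v$ a new type with probability $\Delta_\ell$ in row $\ell$ and zero elsewhere. Delete zero columns and call the result $\tilde p$. Let $r_0$ fix old types and send the $\ell$th new type to $x$ with probability $(p-v)_{\ell x}/\Delta_\ell$. Then $\tilde pr_0=p$, and the law of the tool I data changes by at most $n\sum_\ell\Delta_\ell$ in total variation.

**Theorem 1′.** *Let $(p,q)$ be an instance, let $\theta\in(0,1]$, and let $R$ be any one of*

$$m^{d/4},\qquad n^{d/4},\qquad S(\theta)+(n^2\theta)^{d/4}+\log^L(2n).$$

*There is a finite mixture of instances $(p',q')$, each with $\operatorname{res}(q')\le CR$, whose data law is within total variation $3\epsilon$ of that of $(p,q)$. These instances use the same tool II types and at most $2L$ new tool I types.*

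*Proof.* We use Lemmas 1 and 2 below.

For the first value, put $\delta=\epsilon/\sqrt m$ and $\tau=\delta^2/L^2$. Let $v$ be $p$ with its ratios below $\tau$ set to zero, and take $r$ from Lemma 1(a). Both $p-v$ and $pr-vr$ are nonnegative with total mass at most $\delta^2$. Hence

$$H(p,pr)\le H(p,v)+H(v,vr)+H(vr,pr)\le3\delta.$$

The instance $(p,rq)$ has the same tool I law as $(p,q)$. Its tool II data are obtained by applying $q$ to draws from $pr$ instead of $p$, so their law changes by at most $3\epsilon$. Its resolution is at most $Cm^{d/4}$.

For the other two values, put $\tau=\epsilon/(L^2n)$ and set aside the entries of $p$ with ratio below $\tau$. This costs at most $\epsilon$ in total variation. It gives a $\tau$-trimmed stochastic $\tilde p$ with $\tilde pr_0=p$, and increases $S(\theta)$ by at most $L$.

Apply to $\tilde p$ either Lemma 1(b) with $\delta=\epsilon/\sqrt n$, or Lemma 2. We obtain one pair, or a mixture of pairs, $(p',r)$ with $p'r=\tilde p$ and $\operatorname{res}(r)\le CR$. The further cost in the tool I data is at most $2\epsilon$. Put $q'=rr_0q$. Then $\operatorname{res}(q')\le CR$ and $p'q'=pq$, so the tool II law is unchanged in every component. □

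*Proof of Theorem 1.* By (1), it suffices to treat a lower confidence bound for $\log\operatorname{res}(q)$. Under each instance of the mixture, $\mathbb P(\hat I>\log(CR))\le0.05$. Under $(p,q)$, this probability is therefore at most $0.08$. Use the smallest available $R$.

In general $S(\theta)\le L/\theta$, and $\theta=n^{-2d/(d+4)}$ makes the third value $O(n^{2d/(d+4)})$. At a $K$-flat instance take $\theta=\min(1,3/K)$, so that $S(\theta)=0$. The term $K$ follows from validity at the instance itself, since $\operatorname{res}(q)\le K$. Finally, if $K\le n^2/\log^8(2n)$ then $\log^L(2n)=O((n^2/K)^{d/4})$, because $L\le2d$. □

The ceiling persists if coverage is required only under the regularity conditions of [1], namely positive $q$ and linearly independent rows of $p$. After adding rare types if necessary, each of the finitely many alternatives can be made regular by an arbitrarily small perturbation.

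**Lemma 1.** *Let $\tau,\delta\in(0,1]$, let $v$ be a $\tau$-trimmed table, and put $R=C(\delta^{-1/2}+\log(1/\tau))^d$.*

*(a) There is a stochastic $r$ with $\operatorname{res}(r)\le R$ and $H(v,vr)\le\delta$.*

*(b) There are a table $v'$ and a stochastic $r$ with $\operatorname{res}(r)\le R$, $v'r=v$ and $H(v,v')\le\delta$. In particular, $v'$ and $v$ have the same row sums.*

*Proof.* For a partition $\mathcal P$ of the types, let $r_{\mathcal P}$ resample a type within its cell, proportionally to $\pi$. Acting on functions, $r_{\mathcal P}$ takes $\pi$-weighted cell averages. Let $\mathcal M$ be the convex hull of the $r_{\mathcal P}$ with at most $R$ cells. Every $r\in\mathcal M$ has resolution at most $R$. It is also reversible with respect to $\pi$, so

$$(\pi u_\ell)\,r=\pi\,(ru_\ell)\tag{4}$$

for every function $u_\ell$, where multiplication by $\pi$ is entrywise.

For arrays $f=(f_\ell(x))$ that vanish where $z$ does, put $\|f\|^2=\sum_{z_\ell(x)>0}\pi_xf_\ell(x)^2/z_\ell(x)$. Let $\mathcal B$ be the compact convex set of arrays satisfying

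$$|f_\ell(x)|\le z_\ell(x)/2,\qquad f_{\ell(x)}(x)=0,\qquad\|f\|\le\delta.\tag{5}$$

For $f\in\mathcal B$ we have $H(v,\pi(z\pm f))\le\delta$. We claim that

$$F(f)=\{(z+f)-r(z+f):r\in\mathcal M\}\cap\mathcal B$$

is nonempty for every $f\in\mathcal B$.

Granting the claim, $f=0$ and (4) give (a). Also, $F$ has convex values, and it has a closed graph because $\mathcal M$ is compact. Kakutani's theorem [18] says that such a correspondence, from a nonempty compact convex subset of Euclidean space to itself, has a point $f\in F(f)$. At that point $r(z+f)=z$ for some $r\in\mathcal M$. Taking $v'=\pi(z+f)$ gives (b).

*Reduction to one linear functional.* Fix $f\in\mathcal B$ and put $u=z+f$. The positive entries of $u$ lie in $[\tau/2,3/2]$. Let $w_i=\frac32(\frac45)^i$, and say that an entry has *scale* $i$ if it lies in $(w_{i+1},w_i]$. Zero has a scale of its own. Only $O(1+\log(1/\tau))$ scales occur.

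Call $\mathcal P$ *admissible* if it has at most $R$ cells, and if $\ell(x)$ and the scales of all the $u_\ell(x)$ are constant on each cell. Then $u-r_{\mathcal P}u$ satisfies the first two conditions in (5). Indeed, entries of scale $i$ differ by at most $w_i/5\le u_\ell(x)/4\le3z_\ell(x)/8$, and $u_{\ell(x)}(x)=1$.

It remains to find a point of norm at most $\delta$ in the convex hull of these arrays. It is enough to show that, whenever $\sum_{\ell,x}\pi_xz_\ell(x)a_\ell(x)^2\le1$, some admissible $\mathcal P$ has

$$\sum_{\ell,x}\pi_x\,a_\ell(x)\,(u_\ell-r_{\mathcal P}u_\ell)(x)\le\delta.\tag{6}$$

To see this, suppose the point $f^*$ of least norm in the hull is nonzero, and take $a=f^*/(z\|f^*\|)$ where $z>0$. The left side of (6) is then at least $\|f^*\|$ for every admissible $\mathcal P$.

*One coordinate.* Fix such an $a$ and put $\eta=\delta/(L^2+8)$. Where $u_\ell(x)$ has scale $i$, set $b_\ell(x)=a_\ell(x)\sqrt{w_i}$. Since $w_i\le\frac54u_\ell(x)\le2z_\ell(x)$, we have $\sum\pi_xb_\ell(x)^2\le2$. Let the *level* $j_\ell(x)$ be the least integer $j\ge0$ with $|b_\ell(x)|\le2^j$. Then $4^{j_\ell(x)}\le1+4b_\ell(x)^2$. Put

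$$t_{ij}=\big(\sqrt{w_i}/(\eta2^j)\big)^{1/2}.$$

For each $\ell$, define a partition $\mathcal Q_\ell$ as follows.

- Types with $u_\ell=0$ form one cell.
- For each scale $i$, the types whose level has $t_{ij}\le1$ form one cell.
- For each $(i,j)$ with $t_{ij}>1$, put $\alpha=b_\ell/2^j$ and $\beta=u_\ell/w_i$. Divide $[-1,2]$ into $\lceil t_{ij}\rceil$ equal intervals. Sort the types of that scale and level by the interval containing $\alpha+\beta$.

The $t_{ij}$ decay geometrically in both indices, so

$$|\mathcal Q_\ell|\le C(1+\log(1/\tau))+2\sum_{i,j\ge0}t_{ij}\le C(\delta^{-1/2}+\log(1/\tau)).$$

Let $G$ be any nonempty subset of a cell of the second or third kind, and let $\bar u$ be the $\pi$-weighted mean of $u_\ell$ on $G$. We show that

$$\sum_{x\in G}\pi_xa_\ell(x)(u_\ell(x)-\bar u)\le\eta\sum_{x\in G}\pi_x4^{j_\ell(x)}.\tag{7}$$

For the second kind this holds term by term, since $|a_\ell|\,|u_\ell-\bar u|\le2^j\sqrt{w_i}\le\eta4^j$. For the third kind, take moments under $\pi$ normalized on $G$. Then

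$$\operatorname{Cov}(\alpha,\beta)\le\tfrac14\operatorname{Var}(\alpha+\beta)\le\tfrac1{16}(3/t_{ij})^2\le t_{ij}^{-2}.$$

Hence $\operatorname{Cov}(a_\ell,u_\ell)\le2^j\sqrt{w_i}\,t_{ij}^{-2}=\eta4^j$, which is (7).

*All coordinates.* Put $x$ and $x'$ in the same cell of $\mathcal P$ when $\ell(x)=\ell(x')$ and they share a cell of $\mathcal Q_\ell$ for each of the other $d$ indices. There are at most $L\max_\ell|\mathcal Q_\ell|^d\le R$ cells, and $\mathcal P$ is admissible. Coordinate $\ell(x)$ and the zero coordinates contribute nothing to (6). By (7), the rest contribute at most

$$\eta\sum_{u_\ell(x)>0}\pi_x(1+4b_\ell(x)^2)\le\eta(L^2+8)=\delta.\qquad□$$

**Lemma 2.** *Let $p$ be stochastic and $\tau$-trimmed, where $\tau=\epsilon/(L^2n)$, and let $\theta\in(0,1]$. There is a finite mixture of pairs of stochastic matrices $(p',r)$ such that*

$$p'r=p,\qquad\operatorname{res}(r)\le C\big(S(\theta)+(n^2\theta)^{d/4}+\log^L(2n)\big).$$

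*Each $p'$ has at most $L$ new types. The mixture law of $n$ draws per row is within total variation $2\epsilon$ of the law under $p$.*

*Proof.* Let $\Lambda=\log(2n)$ and $k=A(n^2\theta)^{1/4}$, where $A$ is a large constant depending only on $L$. Put $\theta_j=2^{-j}\theta$ and $k_j=2^{-j/8}k$.

*Boxes.* For each $j\ge0$, cover $[\tau,1]$ by consecutive half-open intervals, starting at $\tau$. The interval with left endpoint $w$ has length

$$\lambda=\frac1{4L}\min\{w,\ \sqrt w/k_j\}.\tag{8}$$

Each step either multiplies $w$ by $1+1/(4L)$ or increases $\sqrt w$ by at least $1/(12Lk_j)$. There are therefore $O(k_j+\Lambda)$ intervals. Add the degenerate interval $\{0\}$, with $w=\lambda=0$.

A *box* specifies $\ell(x)$ and an interval for each of the other $d$ ratios. The number of boxes is $B_j\le C(k_j+\Lambda)^d$. Within a box, write $z(x)=Z(s_x)$ with $s_x\in[0,1]^d$. Here $Z:\mathbb R^d\to\mathbb R^L$ is the affine map that is constantly 1 in coordinate $\ell(x)$ and has the form $w+\lambda s$ in each other coordinate.

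*Grouping.* Process the types in stages $j=0,1,\dots$. At stage $j$, first remove each remaining type of weight greater than $\theta_j$, and call it a *singleton*. Then, while a box has remaining weight at least $2L\theta_j$, remove from it a *group* of $L$ disjoint *bundles*, each of weight in $[\theta_j,2\theta_j]$. Greedy filling produces such bundles.

After stage $j$, the remaining weight is at most $2L\theta_jB_j$. Thus stage $j+1$ has at most $4LB_j$ singletons, while stage 0 has $S(\theta)$. Since $B_j\le Cn^{d/2}$, we can stop after $J=O(\Lambda)$ stages with remaining weight at most $\epsilon/(Ln)$. Call the remaining types *leftovers*.

*Perturbation.* Let $f_1,\dots,f_d$ be the standard basis of $\mathbb R^d$, and let $f_L=-(f_1+\dots+f_d)$. Give each group $G$ an independent uniform sign $\sigma_G$. If its bundles have weights $\mu_1,\dots,\mu_L$ with sum $\mu$, replace the column of each type $x$ in bundle $i$ by

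$$\pi_x\,Z\Big(s_x+\sigma_G\frac{2\mu}{\mu_i}f_i\Big).$$

Leave the other columns alone, and call the result $p^\sigma$.

Since $2\mu/\mu_i\le4L$, (8) shows that a ratio $z$ changes by at most $\min\{z,\sqrt z/k_j\}$. So $p^\sigma$ is nonnegative and vanishes wherever $p$ does. Since $\sum_if_i=0$, each group keeps its row sums. Hence $p^\sigma$ is stochastic.

*Recovering $p$ exactly.* Fix all the signs. Consider one stage, one box and one value $\varsigma\in\{\pm1\}$ that occurs among its groups. Let $E_i$ be the union of the $i$th bundles of the groups with that sign. Write $M_i$ for its weight, and put $M=\sum_iM_i$ and $E=\bigcup_iE_i$. The weighted mean of the perturbed positions in $E_i$ is

$$V_i=\bar s_i+\varsigma\frac{2M}{M_i}f_i,$$

where $\bar s_i\in[0,1]^d$ is the mean before perturbation.

The convex hull of $V_1,\dots,V_L$ contains $[0,1]^d$. To see this, take a nonzero $c\in\mathbb R^d$. The numbers $\varsigma\,c\cdot f_i$ sum to zero, and their absolute values sum to at least $|c|_1$. Their positive parts therefore sum to at least $|c|_1/2$. So some $i$ has $\varsigma\,c\cdot f_i\ge M_i|c|_1/(2M)$. For that $i$,

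$$c\cdot V_i\ge c\cdot\bar s_i+|c|_1\ge c\cdot s\qquad\text{for all }s\in[0,1]^d.$$

Thus no hyperplane strictly separates a point of the cube from the hull.

In particular, the $d+1$ points $V_i$ are affinely independent. Let $\beta_i$ be their barycentric coordinates, which are affine functions and are nonnegative on the cube. Since $\sum_iM_iV_i=\sum_{x\in E}\pi_xs_x$, we have $\sum_{x\in E}\pi_x\beta_i(s_x)=M_i$. Therefore

$$r(x|x')=\pi_x\beta_i(s_x)/M_i\qquad(x'\in E_i,\ x\in E)$$

defines a stochastic matrix on $E$ with at most $L$ distinct rows. Column $x$ of $p^\sigma r$ is

$$\sum_iM_iZ(V_i)\,\frac{\pi_x\beta_i(s_x)}{M_i}=\pi_xZ(s_x),$$

which is column $x$ of $p$.

Do this for every stage, box and sign, and let $r$ fix the singletons. Obtain $p'$ from $p^\sigma$ by setting aside the leftover columns entirely, and extend $r$ to the new types accordingly. This last step costs at most $\epsilon$ in total variation. Now $p'r=p$, and the number of distinct rows of $r$ is at most

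$$S(\theta)+L+6L\sum_{j<J}B_j\le C\big(S(\theta)+k^d+\Lambda^{d+1}\big).$$

This is the required bound on the resolution.

*Indistinguishability.* For each group $G$ put

$$\kappa_{G\ell}=\sum_{x\in G:\,p_{\ell x}>0}\frac{(p^\sigma_{\ell x}-p_{\ell x})^2}{p_{\ell x}},\qquad\kappa_G=\sum_\ell\kappa_{G\ell}.$$

These numbers do not depend on the signs. Stage $j$ has at most $1/\theta_j$ groups, each with $\kappa_G\le2L^2\theta_j/k_j^2$. Hence

$$\sum_G\kappa_G^2\le4L^4\sum_{j\ge0}\frac{\theta_j}{k_j^4}\le\frac{14L^4}{A^4n^2}.$$

Let $\sigma'$ be an independent copy of $\sigma$. The $\chi^2$ divergence of the mixture of data laws under $p^\sigma$ from the law under $p$ satisfies

$$1+\chi^2=\mathbb E\prod_\ell\Big(1+\sum_G\sigma_G\sigma'_G\kappa_{G\ell}\Big)^n\le\prod_G\cosh(n\kappa_G)\le\exp(7L^4/A^4).$$

Each expression in parentheses equals $\sum_xp^\sigma_{\ell x}p^{\sigma'}_{\ell x}/p_{\ell x}$ and so is nonnegative, which justifies using $1+y\le e^y$. For large $A$ the total variation distance, which is at most $\frac12\sqrt{\chi^2}$, is at most $\epsilon$. Adding the cost of the leftovers gives $2\epsilon$. □

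## B Proof of sharpness

We use the notation of Section 4. Call an instance *good* if

- each row of $p$ gives probability at most $3/n$ to labels above $K$;
- $|p_\ell-p^\circ_\ell|^2\le t$ for every $\ell$;
- $\mathbb ET\le2s$.

*Proof of Theorem 2.* We show that every good instance has $I(p,q)\ge d\log k-C_0$. Lemma 3 below then shows that the report is a certificate, and that at the reference instance it equals $d\log k-C_0$ with probability at least 0.9. Since $k^d\ge2^{-d}\Phi_K$, this proves the theorem.

Fix a good instance and put $\bar p_x=\frac1L\sum_\ell p(x|\ell)$. For $x\le K$ with $\bar p_x>0$, let $w\in\mathbb R^L$ have entries $(p(x|\ell)-p^\circ(x|\ell))/L$. They sum to $\bar p_x-\nu_x$, and

$$\bar p_x(\omega(x)-\zeta(x))=w-(\bar p_x-\nu_x)\zeta(x),\qquad\nu_x(\omega(x)-\zeta(x))=w-(\bar p_x-\nu_x)\omega(x).$$

Both right sides have norm at most $2|w|_1$. Multiplying the two bounds and using $\nu_x\ge1/(2K)$ gives

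$$\bar p_x|\omega(x)-\zeta(x)|^2\le8K|w|_1^2\le\frac{8K}L\sum_\ell(p(x|\ell)-p^\circ(x|\ell))^2.$$

For $x>K$ we use $|\omega(x)-\zeta(x)|^2\le2$. Summing over $x$ and applying (3),

$$\rho^2:=\mathbb E|\omega(X)-\zeta(X)|^2\le8Kt+6/n\le C/k^2.$$

By (2), $\mathbb E|\omega(X)-\zeta(Y)|^2=\mathbb ET+\rho^2$. Using (3) again,

$$\mathbb E|\zeta(X)-\zeta(Y)|^2\le2\,\mathbb ET+4\rho^2\le C/k^2.$$

By the definition of $\zeta$, the integer vector $D=g(X)-g(Y)$ therefore has $\mathbb E|D|^2\le C$. Write $\mathsf H$ for Shannon entropy. Gibbs' inequality gives

$$\mathsf H(g(X)\mid g(Y))\le\mathsf H(D)\le\mathbb E|D|^2+\log\sum_{c\in\mathbb Z^d}e^{-|c|^2}\le C.$$

It remains to bound $\mathsf H(g(X))$ from below. We have $|p^\circ_\ell|\le b$ and $1/n\le b$, so $|\bar p|\le b+\sqrt t\le Cb$. Each grid point is the image of at most $2K/k^d$ labels up to $K$. By Cauchy–Schwarz and (3),

$$\sum_c\mathbb P(g(X)=c)^2\le\frac{4K}{k^d}|\bar p|^2+\frac{18}{n^2}\le\frac C{k^d}.$$

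Entropy is at least minus the logarithm of this sum, so $\mathsf H(g(X))\ge d\log k-C$. Data processing now gives

$$I(p,q)\ge\mathsf H(g(X))-\mathsf H(g(X)\mid g(Y))\ge d\log k-C_0.\qquad□$$

**Lemma 3.** *If $A$ is large enough, all checks pass with probability at most 0.05 at any instance that is not good, and with probability at least 0.9 at the reference instance.*

*Proof.* If the first condition fails, the first check passes with probability at most $e^{-3}<0.05$. At the reference instance it always passes.

For the second check, fix $\ell$ and put $\Delta=p_\ell-p^\circ_\ell$ and $W_i=e_{X_i}-p_\ell$. Then

$$U_\ell=|\Delta|^2+\frac2n\sum_i\langle\Delta,W_i\rangle+\binom n2^{-1}\sum_{i<j}\langle W_i,W_j\rangle.$$

The random terms are centered and uncorrelated. The covariance of $W_i$ lies between 0 and $\operatorname{diag}(p_\ell)$ in the semidefinite order, so

$$\operatorname{Var}U_\ell\le4|p_\ell|\,|\Delta|^2/n+4|p_\ell|^2/n^2.$$

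If $\Delta=0$, Chebyshev's inequality gives $\mathbb P(U_\ell>t/2)\le16/A^2$. Suppose instead that $|\Delta|^2>t$. Since $|p_\ell|\le b+|\Delta|$ and $t\ge A/n^2$,

$$y:=\frac{|p_\ell|}{n|\Delta|^2}\le\frac1A+\frac1{\sqrt A}.$$

Chebyshev's inequality then gives $\mathbb P(U_\ell\le t/2)\le16(y+y^2)$.

For the third check, the individual scores are independent and lie in $[0,2]$, so $\operatorname{Var}T\le1/\min(n,m)$. If $\mathbb ET>2s$, the check passes with probability at most $A^{-2}$. At the reference instance $\mathbb ET=0$, and the check fails with probability at most $A^{-2}$.

Taking $A$ large in terms of $L$ proves both assertions. □
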